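# The Minimax Rate of Byzantine-Resilient Sparse M-Estimation on Every Network: A Gaussian Width Formula Tight up to log^{3/2} m

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately a node can estimate a sparse parameter in a decentralized network under Byzantine attacks. The graph on $m$ nodes and the family of possible fault patterns are arbitrary. To them we attach one number, the value of a convex program that balances a Gaussian width against a variance term. A weighted tournament attains this rate for smooth and non-smooth losses. For sparse Gaussian regression, no protocol can improve on it by more than a factor of order $\log^{3/2}m$, whatever its communication and computation. This factor affects only the width term, and it cannot be reduced below order $\log^{1/2}m$. The lower bound rests on a new coupling theorem for two Gaussian vectors, which we prove by iterating an information bottleneck. As a consequence, faults placed after seeing the data are no more harmful, up to the same factor, than twice as many faults placed in advance.

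**Keywords:** Byzantine robustness, decentralized learning, sparse M-estimation, minimax rate, Gaussian width, information bottleneck.

## 1 Introduction

A node in a decentralized system holds a small sample and relies on the network for the rest. Byzantine faults limit what the network can provide, because a faulty node distorts both its own data and everything it relays.

[Li, 2024] studied this problem for sparse M-estimation on a general graph, combining gradient tracking with robust aggregation. The experiments there come close to a centralized estimator. The stated error bounds, however, contain a term of order at least $p/\sqrt n$, where $p$ is the dimension and $n$ is the local sample size. This term does not improve with sparsity, network size or connectivity. The underlying question remains open: what is the best error that a given node of a given network can achieve?

We answer this question for every network and every fault model, up to a factor $\log^{3/2}m$.

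**Centralized and decentralized lower bounds.** Two arguments are standard. The *cut argument* finds a fixed set of nodes that two fault patterns can isolate, and limits the estimator to the data in that set. The *contamination argument* corrupts nodes independently at random. With a server and a fraction $\alpha$ of faulty workers, it gives the term $\alpha/\sqrt n$.

In a network, the corruptible sets overlap in a structured way, and the adversary gains by selecting among them. Appendix A gives a network where every cut leaves half of the nodes and a constant fraction of the data can be corrupted. For fixed dimension, the cut argument gives $m^{-1/2}/\sqrt n$, and the server formula suggests $1/\sqrt n$. The true rate is $m^{-1/4}/\sqrt n$, up to logarithms.

**Main results.** Fix a node $j$. Let $\mathcal S_j$ consist of the sets of nodes that remain connected to $j$ after two fault patterns are removed. For sparsity $s$, put $k=s\log(ep/s)$ and

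$$
\mathcal W(\mathcal S_j)=\min_{w}\Big\{\mathbb E\max_{S\in\mathcal S_j}\langle w_S,g\rangle+\sqrt k\max_{S\in\mathcal S_j}\|w_S\|\Big\},
$$

where $g\sim N(0,I_m)$ and each $w_S$ is a probability vector supported on $S$.

(i) For a general class of losses, node $j$ can achieve error $O(\mathcal W(\mathcal S_j)/\sqrt n)$, even if the faults are placed after the data are drawn (Theorem 1).

(ii) For sparse Gaussian regression on the unit ball, the minimax error $R_j^{\rm ad}$ against such faults satisfies

$$
c\min\Big\{1,\frac{\mathcal W(\mathcal S_j)}{\sqrt n\,\log^{3/2}(em)}\Big\}\le R_j^{\rm ad}\le C\,\frac{\mathcal W(\mathcal S_j)}{\sqrt n}. \tag{1}
$$

The lower bound also holds for faults fixed in advance, once the fault budget is doubled (Theorem 2 and Corollary 1).

(iii) The exponent $3/2$ in (1) cannot be replaced by any number below $1/2$ (Proposition 1).

**Contributions.**

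- We reduce a minimax problem over all interactive protocols to a convex program. No assumption is made on degrees, connectivity or the spectral gap.
- We show that a selection rule which biases *conditional means* can be converted into an attack which matches *entire distributions*, at a logarithmic cost (Theorem 3).
- We decompose any sub-Gaussian vector into logarithmically many martingale steps, each of which has Gaussian concentration after smoothing.

**Organization.** Section 2 reviews earlier work. Section 3 gives the estimator and the minimax bounds. Section 4 presents the coupling theorem, and Section 5 concludes. Examples and proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, $\gamma$ for the law $N(0,I_m)$, and $\Phi$ for the standard normal distribution function. Relative entropy is $D(\cdot\|\cdot)$ and mutual information is $I(\cdot\,;\cdot)$. We set $\ell_m=\log^{3/2}(em)$. The constants $c,C>0$ may change from line to line. In upper bounds they depend only on the constants in Assumptions 1 and 2, and elsewhere they are absolute.

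## 2 Related work

### 2.1 Byzantine-robust centralized learning

With a server, [Yin et al., 2018] proved the lower bound $\alpha/\sqrt n+\sqrt{p/(nm)}$, using the contamination argument of [Chen et al., 2018]. [Zhu et al., 2023] obtained nearly matching upper bounds. Sparse M-estimation was treated by [Tu et al., 2023] and [Wang et al., 2026]. The median rule in the latter has error $\sqrt{s\log p/(nm)}+\alpha\sqrt{s/n}+\sqrt s/n$. In these works every set of a given size can be corrupted.

Our estimator follows the tournaments of [Birgé, 1983] and [Lecué & Lerasle, 2020]. Linear tests are near-optimal between convex hypotheses [Goldenshluger et al., 2015]. For unions of convex sets, that theory loses a factor that grows with the logarithm of the number of pieces. Here the number of pieces can be exponential in $m$.

### 2.2 Byzantine-robust decentralized learning

Flooding along paths and the cut argument go back to [Dolev, 1982]. [Pagourtzis et al., 2017] use them to characterize exact transmission under local and general fault models. [Fang et al., 2022] give statistical rates under a connectivity condition. [Gaucher et al., 2025] bound the breakdown point through the algebraic connectivity, with a lower bound that is worst-case over graphs. [Zhang et al., 2026] recover fault-free rates when faulty nodes can be identified statistically. [Mitra et al., 2019] and [Mallick & Chebolu, 2026] study hypothesis testing on a fixed network as the sample size grows. None of these works gives finite-sample minimax rates for an arbitrary network.

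### 2.3 Gaussian couplings and measure decompositions

Theorem 3 is related to the convexity problem of [Talagrand, 1995]. [Hua et al., 2026] solved it by writing a sub-Gaussian vector as a sum of boundedly many Gaussian vectors. An attack has only two Gaussian vectors available, one for each parameter to be confused, and Talagrand showed that two summands do not suffice in his problem.

Decomposing a measure into concentrated pieces is an idea of [Austin, 2018]. See also [Eldan, 2020] and [El Alaoui & Montanari, 2022]. Our decomposition uses the information bottleneck [Tishby et al., 1999] and its link with strong data processing inequalities [Anantharam et al., 2013]. We also use the symmetrization of [Ehrhard, 1983].

## 3 Sparse Byzantine-robust M-estimation

### 3.1 Problem formulation

The network has nodes $1,\dots,m$ and directed links. An undirected edge counts as two links. Each node holds $n$ samples, and all samples are independent copies of a random variable $Z$. The target is

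$$
\theta^*=\arg\min_{\theta\in\Theta}\{F(\theta):=\mathbb E f(\theta;Z)\},\qquad \Theta=\{\theta\in\mathbb R^p:\|\theta\|_0\le s,\ \|\theta\|\le1\}.
$$

Let $L_i$ be the empirical loss of node $i$. Throughout we assume $p\ge4s$ and $n\ge\log m$. In particular, $n$ may be much smaller than $s$.

A *fault pattern* is a set $B$ of links. A Byzantine node is represented by placing all of its outgoing links in $B$. A *fault model* is any family $\mathfrak B$ of patterns that contains $\emptyset$. This covers a bound on the total number of Byzantine nodes, the neighborhood fractions $\alpha_j$ of [Li, 2024], trusted nodes and link faults.

A protocol runs for finitely many synchronous rounds. It knows the graph and $\mathfrak B$, may be randomized, and may send arbitrary messages. The adversary knows $\theta^*$, all data and all random choices, and it controls the messages on one pattern $B\in\mathfrak B$. It is *static* if $B$ is fixed before the data are drawn, and *adaptive* if $B$ may depend on the data.

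Let $S_j(B)$ be the set of nodes with a path to $j$ that avoids $B$. This set contains $j$. Define

$$
\mathcal S_j^{B}=\{S_j(B\cup B'):B'\in\mathfrak B\},\qquad \mathcal S_j=\bigcup_{B\in\mathfrak B}\mathcal S_j^B .
$$

**Definition 1** (Width). *A weighting of a family $\mathcal S$ assigns to each $S\in\mathcal S$ a probability vector $w_S\in\mathbb R^m$ supported on $S$. With $g\sim\gamma$, put*

$$
G(w)=\mathbb E\max_{S\in\mathcal S}\langle w_S,g\rangle,\qquad \rho(w)=\max_{S\in\mathcal S}\|w_S\|,
$$

$$
\mathcal W(\mathcal S)=\min_w\{G(w)+\sqrt k\,\rho(w)\},\qquad \underline{\mathcal W}(\mathcal S)=\min_w\{G(w)/\ell_m+\sqrt k\,\rho(w)\}.
$$

Both programs are convex, and $\mathcal W/\ell_m\le\underline{\mathcal W}\le\mathcal W$. Every weighting has $\rho(w)\ge m^{-1/2}$.

### 3.2 Weighted path tournament

Let $\epsilon_l=2^{-l}$, and let $\Theta_l$ be a maximal $\epsilon_l$-separated subset of $\Theta$. For distinct $\theta,\theta'$, the *score* of node $i$ is

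$$
z_i(\theta,\theta')=\frac{\sqrt n\,(L_i(\theta')-L_i(\theta))}{\|\theta-\theta'\|},\quad\text{clipped to }[-K\sqrt n,K\sqrt n].
$$

Scores are antisymmetric, so one report serves both orders of a pair. The constants $K$ and $a$ used by the algorithm are fixed in Lemma 5.

> **Algorithm 1** Weighted path tournament at node $j$
>
> **Input:** a weighting $w$ of $\mathcal S_j$; $\widehat\theta^{\,0}=0$; $l_{\max}=\lceil\log_2(nm)\rceil$.
>
> **Step 1: Communication.** For each $l\le l_{\max}$ and each pair in $\Theta_l$, every node sends its score to $j$ along every simple path.
>
> **Step 2: Aggregation.** For a pair $(\theta,\theta')$, call $(B,z)\in\mathfrak B\times\mathbb R^m$ an *explanation* if, for every $i$, each path from $i$ that avoids $B$ delivered $z_i$. Say that $\theta$ *beats* $\theta'$ if some explanation satisfies $\langle w_S,z\rangle>0$ for all $S\in\mathcal S_j^B$.
>
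> **Step 3: Refinement.** For $l=1,\dots,l_{\max}$, the *candidates* are the points of $\Theta_l$ within $5a\epsilon_l$ of $\widehat\theta^{\,l-1}$. Let $\widehat\theta^{\,l}$ be a candidate that beats every candidate at distance at least $a\epsilon_l$ from it. If there is none, set $\widehat\theta^{\,l}=\widehat\theta^{\,l-1}$.
>
> **Output:** $\widehat\theta_j=\widehat\theta^{\,l_{\max}}$.

### 3.3 Complexity analysis

Algorithm 1 uses at most $m-1$ rounds and compares $(pnm)^{O(s)}$ pairs. The numbers of paths and fault patterns can be exponential in $m$. The algorithm establishes the statistical limit, and we make no claim that it is efficient.

### 3.4 Minimax analysis

**Assumption 1** (Quadratic growth). *There are $0<\lambda_F\le L_F$ such that $\lambda_F\|\theta-\theta^*\|^2\le F(\theta)-F(\theta^*)\le L_F\|\theta-\theta^*\|^2$ on $\Theta$.*

**Assumption 2** (Sub-exponential increments). *For all $\theta,\theta'\in\Theta$, we have $\|f(\theta;Z)-f(\theta';Z)\|_{\psi_1}\le V\|\theta-\theta'\|$.*

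The loss need not be convex or differentiable. For $f=M(Y-X^\top\theta)$ with sub-Gaussian covariates and errors, Assumption 2 holds whenever $M$ is locally Lipschitz and $|M'(u)|\le C(1+|u|)$. This includes the square, Huber, expectile and quantile losses.

**Theorem 1** (Upper bound). *Under Assumptions 1 and 2, for every network, fault model, adaptive adversary and $x\ge0$, with probability at least $1-e^{-x}$,*

$$
\|\widehat\theta_j-\theta^*\|\le \frac{C}{\sqrt n}\big(G(w)+\sqrt{k+x}\,\rho(w)\big).
$$

**Remark.** The proof is in Appendix C.1. Suppose that at most a fraction $\alpha_j\le1/4$ of the $m_j$ nodes in the closed neighborhood of $j$ can be faulty. Uniform weights on the part of $S$ in that neighborhood give $\mathcal W(\mathcal S_j)\le C(\alpha_j\sqrt{\log(e/\alpha_j)}+\sqrt{k/m_j})$. The optimal weights also use distant nodes.

For the lower bound, consider the model

$$
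Y=X^\top\theta^*+\varepsilon,\qquad X\sim N(0,I_p),\quad \varepsilon\sim N(0,1)\text{ independent of }X,\quad\theta^*\in\Theta. \tag{2}
$$

The square loss satisfies both assumptions with absolute constants. Let $R_j^{\rm ad}(\mathfrak B)$ be the infimum of all $r$ such that some protocol achieves $\mathbb P(\|\widehat\theta_j-\theta^*\|\le r)\ge0.9$ for every $\theta^*$ and every adaptive adversary. Define $R_j^{\rm st}(\mathfrak B)$ in the same way for static adversaries.

**Theorem 2** (Lower bound). *In model (2), for every network, fault model and node $j$,*

$$
R_j^{\rm ad}(\mathfrak B)\ge c\min\Big\{1,\frac{\underline{\mathcal W}(\mathcal S_j)}{\sqrt n}\Big\},\qquad
R_j^{\rm st}(\mathfrak B)\ge c\min\Big\{1,\max_{B\in\mathfrak B}\frac{\underline{\mathcal W}(\mathcal S_j^B)}{\sqrt n}\Big\}.
$$

**Remark.** The proof is in Appendix C.3. Theorems 1 and 2 together give (1). The logarithm multiplies only $G(w)$, and it does not depend on $n$, $p$, $s$ or the number of fault patterns.

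**Corollary 1** (Static and adaptive faults). *Let $\mathfrak B^{(2)}=\{B\cup B':B,B'\in\mathfrak B\}$. Then*

$$
R_j^{\rm st}(\mathfrak B)\le R_j^{\rm ad}(\mathfrak B)\le C\ell_m\,R_j^{\rm st}(\mathfrak B^{(2)}).
$$

*Proof.* The family $\mathcal S_j^{\emptyset}$ for $\mathfrak B^{(2)}$ is the family $\mathcal S_j$ for $\mathfrak B$. Apply Theorem 1, the trivial bound $R_j^{\rm ad}\le1$, and the second part of Theorem 2. □

## 4 Gaussian coupling

### 4.1 Problem formulation

If the width is large, convex duality produces a random set $S$ and a sub-Gaussian vector that is large on all of $S$, apart from a small fixed set of nodes (Lemma 1). Such a vector defeats every weighted average. It says nothing directly about other estimators, which could use correlations, tails or any other feature of the data. To defeat all estimators, we need two samples with different means that *coincide* on $S$.

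**Definition 2** (Witness). *Let $U$ take finitely many values, with law $P$, and let $\Delta>0$. A vector $\xi=\xi(U)\in\mathbb R^m$ is a $\Delta$-witness if $\|\xi\|\le12m\Delta$ and*

$$
\|\mathbb E_Q\,\xi\|^2\le8D(Q\|P)\quad\text{for every law }Q\ll P. \tag{3}
$$

Condition (3) is the entropic form of the statement that $\xi$ is centered and sub-Gaussian with variance proxy $4$.

**Theorem 3** (Gaussian coupling). *Let $\xi(U)$ be a $\Delta$-witness. There are $\delta\ge c\Delta/\ell_m$ and a coupling of $U$ with $x\sim N(0,I_m)$ and $x'\sim N(\delta\mathbf 1,I_m)$ such that $x'$ is independent of $U$ and*

$$
\mathbb P\big(x_i=x_i'\ \text{ for every } i \text{ with } \xi_i\ge\Delta\big)\ge0.99 .
$$

### 4.2 Bottleneck method

The proof, given in Appendices B and C.2, has three parts.

First, duality and symmetrization reduce the theorem to a statement about a decreasing set $A\subset\mathbb R^m$. We must shift a Gaussian vector up by $\delta$ on $\{i:\xi_i\ge\Delta\}$, and as we please elsewhere, while nearly preserving the average probability of $A$.

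Second, this is possible when the random shift is concentrated after Gaussian smoothing. Sub-Gaussian vectors need not have this property. For example, a vector that is $0$ or standard Gaussian with equal probability does not. We therefore condition on a label that restores concentration and carries little information. By (3), the conditional mean given the label has at most half the second moment of the original vector. We then repeat the construction on that conditional mean. After $O(\log m)$ steps, the remainder is negligible.

Third, we travel back through these steps. The partial derivatives of the probability of $A$ have one sign, and after a small perturbation their absolute values have Lipschitz logarithms. Concentration and Hölder's inequality then show that each step needs only a multiplicative slack of $1+O(1/\log m)$.

## 5 Conclusion

On every network and under every fault model, the minimax error of sparse regression against adaptive faults equals an optimized Gaussian width, up to a factor $\log^{3/2}m$. The same rate is attained for a broad class of M-estimation problems.

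Several questions remain open. The best exponent of the logarithm lies between $1/2$ and $3/2$. For static faults, our bounds match in general only after doubling the budget. Heavy-tailed losses are not covered, and we do not know for which networks the rate can be attained in polynomial time.

## A Examples

### A.1 A logarithmic factor is necessary

**Proposition 1.** *Take the complete graph, with at most $b=\lfloor m^{3/4}\rfloor$ Byzantine nodes other than $j$. If $n=m$, $k\le\sqrt m$ and $m$ is large, then $R_j^{\rm ad}\le C\,\mathcal W(\mathcal S_j)/\sqrt{n\log m}$.*

*Proof.* Let $S$ omit the $2b$ indices $i\ne j$ with the smallest values of $g_i$. By symmetry, $\mathbb E[g_i\mid S]$ equals a constant $y$ for $i\in S\setminus\{j\}$, and it is $0$ for $i=j$. The expected sum of the omitted values is at most $-cb\sqrt{\log(m/b)}$, so $y\ge cm^{-1/4}\sqrt{\log m}$. Every weighting satisfies $G(w)\ge y(1-\rho(w))$. Hence $\mathcal W(\mathcal S_j)\ge\min\{y,1\}$.

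Now run Step 3 of Algorithm 1, letting $\theta$ beat $\theta'$ when a majority of the directly received scores are positive. A loss difference in model (2) is a product of two centered jointly Gaussian variables, so its absolute skewness is bounded. Take a pair as in Lemma 5, with $\sqrt n\,\epsilon\ge C_1m^{-1/4}$. By the Berry–Esseen theorem, a true score is positive with probability at least $1/2+C_2m^{-1/4}$, where $C_2$ can be made large by increasing $C_1$.

By Hoeffding's inequality, the received majority is wrong with probability at most $\exp(-2(C_2-1)^2\sqrt m)$. There are $e^{Ck}$ relevant pairs at each of $O(\log m)$ levels. The induction in Appendix C.1 therefore gives error at most $Cm^{-1/4}/\sqrt n$ with probability $0.9$. □

### A.2 A relay network

Join $j$ to $h$ relays, where $h$ is a large multiple of $4$. For each pair of relays, add a leaf adjacent to exactly that pair. Thus $m\asymp h^2$. Allow up to $h/4$ Byzantine relays. They fully control the data of about $1/16$ of the leaves.

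**Proposition 2.** *In this network, $\mathcal W(\mathcal S_j)\asymp\mathcal W(\mathcal S_j^\emptyset)\asymp m^{-1/4}+\sqrt{k/m}$.*

By Theorems 1 and 2, both the static and the adaptive minimax errors are therefore $\min\{1,(m^{-1/4}+\sqrt{k/m})/\sqrt n\}$, up to a factor $C\ell_m$.

*Proof.* The family $\mathcal S_j$ has at most $2^h$ members, each of size at least $m/2$. Uniform weights give $\rho\le\sqrt{2/m}$ and $G\le C\sqrt{h/m}$. This proves the upper bound.

For the lower bound, keep only the sets obtained by removing a set $D$ of exactly $h/4$ relays, and write $w_D$ for their weights. By convexity we may average the weighting over permutations of the relays. Then $w_D$ is constant on the leaves with no neighbor in $D$, and constant on the leaves with one neighbor in $D$.

If the leaves carry total weight below $1/2$, then $\rho\ge c/\sqrt h\ge cm^{-1/4}$. Otherwise, choose $e^{ch}$ sets $D$ whose pairwise intersections have sizes between $h/32$ and $h/8$. Random sets have this property. For two such sets $D\ne D'$, the leaves with both neighbors in $D$ have weight $0$ under $w_D$ and weight at least $c$ under $w_{D'}$. Thus $\|w_D-w_{D'}\|\ge c/\sqrt m$, and Sudakov's inequality gives $G\ge c\sqrt{h/m}$. In both cases we also have $\sqrt k\,\rho\ge\sqrt{k/m}$. □

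## B Technical lemmas

We use four standard facts.

- **Gibbs formula.** $\log\mathbb E_Pe^{\varphi}=\max_Q\{\mathbb E_Q\varphi-D(Q\|P)\}$. The value at $Q$ falls short of the maximum by $D(Q\|Q^*)$, where $Q^*$ is the maximizer.
- **Gaussian concentration.** If $\varphi$ is $L$-Lipschitz, then $\log\mathbb E_\gamma e^{\varphi-\mathbb E_\gamma\varphi}\le L^2/2$ and ${\rm Var}_\gamma\,\varphi\le L^2$.
- **Mean bound.** The mean of a law $\mu$ on $\mathbb R^m$ has squared norm at most $2D(\mu\|\gamma)$.
- **Strassen's theorem** [Strassen, 1965]. Let $\mu,\nu$ be laws on Polish spaces, and let $\mathcal R$ be a closed subset of their product. Suppose $\mu(A)+\nu(A')\le1+\eta$ for all Borel sets $A,A'$ with $(A\times A')\cap\mathcal R=\emptyset$. Then some coupling of $\mu$ and $\nu$ gives $\mathcal R$ probability at least $1-\eta$.

**Lemma 1** (Duality). *Let $\mathcal S$ be a family of nonempty sets of nodes, and let $\lambda\ge4$. There are a number $\Delta\ge\frac18\min_w\{G(w)+\lambda\rho(w)\}$, a fixed set $J$ with $|J|\le6\lambda^2/\Delta^2$, a random set $S\in\mathcal S$, and a $\Delta$-witness $\xi(S)$ such that $\xi_i\ge\Delta$ for all $i\in S\setminus J$.*

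*Proof.* Let

$$
W=\min_w\mathbb E\max_{S}\{\langle w_S,g\rangle+\lambda\|w_S\|\},\qquad \Delta=W/4 .
$$

The objective is at least $\max\{G(w),\lambda\rho(w)\}$. This gives the stated bound on $\Delta$, and also $\Delta\ge\lambda/(4\sqrt m)$. Let $w^*$ be a minimizer, and let $M^*$ be the corresponding random maximum. Then $\mathbb EM^*=W$ and ${\rm Var}\,M^*\le\rho(w^*)^2\le W^2/16$.

*Selecting a set.* Randomized rules for choosing $S$ given $g$ form a weak-\* compact convex set. The payoff $\mathbb E[\langle w_S,g\rangle+\lambda\|w_S\|]$ is linear in the rule and convex in $w$. By Sion's minimax theorem, some rule has payoff at least $W$ against every $w$. For this rule, put $y_S=\mathbb E[g\mid S]$ and

$$
t_S=\min_{u}\{\langle u,y_S\rangle+\lambda\|u\|\}=\max_{\|v\|\le\lambda}\ \min_{i\in S}\,(y_S+v)_i ,
$$

where $u$ ranges over probability vectors on $S$. Let $v_S$ attain the maximum, and set $\xi^0=y_S+v_S$.

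We have $\mathbb Et_S\ge W$. Taking $u=w_S^*$ gives $t_S\le\mathbb E[M^*\mid S]$, whose mean is $W$. Thus $t_S=\mathbb E[M^*\mid S]$, and Chebyshev's inequality gives $\mathbb P(t_S<W/2)\le1/4$. Since $\mathbb E\|y_S\|^2\le m$, we also have $\mathbb P(\|y_S\|>2\sqrt m)\le1/4$.

Let $P$ be the law of $S$ given that neither event occurs. Under $P$, we have $\xi^0_i\ge2\Delta$ on $S$ and $\|\xi^0\|\le2\sqrt m+\lambda$. For $Q\ll P$, draw $S\sim Q$ and then draw $g$ from its conditional law given $S$. By data processing, the resulting law of $g$ has relative entropy at most $D(Q\|P)+\log2$ with respect to $\gamma$. The mean bound yields

$$
\|\mathbb E_Q\xi^0\|^2\le4D(Q\|P)+4\log2+2\lambda^2\le4D(Q\|P)+3\lambda^2. \tag{4}
$$

*Removing the additive term.* Let $Q^*$ maximize $\|\mathbb E_Q\xi^0\|^2-8D(Q\|P)$, and put $v=\mathbb E_{Q^*}\xi^0$. The maximum is nonnegative, so (4) gives $\|v\|^2\le6\lambda^2$. The objective can be written as

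$$
\big[2\langle v,\mathbb E_Q\xi^0\rangle-8D(Q\|P)\big]-\|v\|^2+\|\mathbb E_Q\xi^0-v\|^2 .
$$

The last term is nonnegative and vanishes at $Q^*$, so $Q^*$ also maximizes the bracket. By the Gibbs formula, the bracket at $Q$ equals its maximum minus $8D(Q\|Q^*)$. Optimality of $Q^*$ now gives $\|\mathbb E_Q\xi^0-v\|^2\le8D(Q\|Q^*)$.

Take $S\sim Q^*$, $\xi=\xi^0-v$ and $J=\{i:v_i>\Delta\}$. Then $\|\xi\|\le4\sqrt m+2\lambda\le12m\Delta$, and the remaining claims follow. □

**Lemma 2** (Bottleneck). *Let $U$ take finitely many values, and let $h=h(U)\in\mathbb R^m$. There is a random label $\Lambda$ with finitely many values such that*

$$
I(\Lambda;U)\le\mathbb E\|h-\mathbb Eh\|^2
$$

*and the following holds. Let $g\sim\gamma$ be independent of $(U,\Lambda)$. Conditionally on each value of $\Lambda$, every $L$-Lipschitz function $\varphi$ satisfies*

$$
\log\mathbb E\,e^{\varphi(h+g)}\le\mathbb E\,\varphi(h+g)+L^2. \tag{5}
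$$

*Proof.* Let $P$ be the law of $U$. For $Q\ll P$, let $\widetilde Q$ be the law of $h+g$ when $U\sim Q$. The function $Q\mapsto2D(\widetilde Q\|\widetilde P)-D(Q\|P)$ is continuous on a simplex. By Carathéodory's theorem, its average over decompositions of $P$ into a mixture is maximized by a finite mixture. Let $\Lambda$ index the components of that mixture.

The maximum equals $2I(\Lambda;h+g)-I(\Lambda;U)$. It is nonnegative, as the trivial decomposition shows. Hence

$$
I(\Lambda;U)\le2I(U;h+g)\le\mathbb E\|h-\mathbb Eh\|^2 .
$$

Fix a component $Q$ and a law $Q'\ll Q$. For small $\eta>0$, write $Q=\eta Q'+(1-\eta)Q''$. Splitting $Q$ in this way changes the objective by the weight of $Q$ times

$$
\eta\big[2D(\widetilde Q'\|\widetilde Q)-D(Q'\|Q)\big]+(1-\eta)\big[2D(\widetilde Q''\|\widetilde Q)-D(Q''\|Q)\big].
$$

This quantity is at most $0$, and $D(Q''\|Q)=O(\eta^2)$. Dividing by $\eta$ and letting $\eta\to0$ gives

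$$
2D(\widetilde Q'\|\widetilde Q)\le D(Q'\|Q). \tag{6}
$$

Now let $\varphi$ be $1$-Lipschitz with mean zero under $\widetilde Q$. Put $\bar\varphi(u)=\mathbb E\varphi(h(u)+g)$ and

$$
\psi(t)=\log\mathbb E_Qe^{t\bar\varphi},\qquad \chi(t)=\log\mathbb E_{\widetilde Q}e^{t\varphi}.
$$

Gaussian concentration gives $\chi(t)\le\psi(t)+t^2/2$. By the Gibbs formula and (6),

$$
\psi(2t)=\max_{Q'}\{2t\,\mathbb E_{\widetilde Q'}\varphi-D(Q'\|Q)\}\le2\chi(t)\le2\psi(t)+t^2 .
$$

Thus $\psi(t)/t\le\psi(t/2)/(t/2)+t/4$ for $t>0$. Since $\psi'(0)=0$, iteration gives $\psi(t)\le t^2/2$. Hence $\chi(t)\le t^2$, which is (5). □

Call $A\subset\mathbb R^m$ *decreasing* if $x\in A$ and $y\le x$ coordinatewise imply $y\in A$.

**Lemma 3** (Shifting a decreasing set). *Let $\xi(U)$ be a $\Delta$-witness with $\Delta\le200m$. There are $\delta\ge c\Delta/\ell_m$ and a vector $y=y(U)$, with $y_i=\delta$ whenever $\xi_i\ge\Delta$, such that*

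$$
\mathbb P(y+g\in A)\ge\gamma(A)-0.01
$$

*for every decreasing Borel set $A$. Here $g\sim\gamma$ is independent of $U$.*

*Proof.* Set

$$
N=200m,\quad \kappa=\frac1{\log N},\quad T=\lceil\log_2(4N^3)\rceil,\quad \tau=\frac{1}{22\sqrt T\log N},\quad\delta=\frac{\tau\Delta}{64},
$$

and define

$$
H(u)=\frac{\Delta}{16}\Big(1-\frac u\Delta\Big)_+^{1+\kappa}.
$$

For $|u|\le12m\Delta$, we have $|H'(u)|\le(1+\kappa)N^\kappa/16\le1/4$ and $0\le H(u)\le N\Delta$. We apply $H$ to vectors coordinatewise.

**Step 1: The labels.** Put $\Lambda_T=U$. Given $\Lambda_t$, let $M_t=\mathbb E[\xi\mid\Lambda_t]$ and $h_t=H(M_t)$. Obtain $\Lambda_{t-1}$ by applying Lemma 2 to $\Lambda_t$ and $h_t$, using fresh randomness. Then $\Lambda_T,\dots,\Lambda_0$ is a Markov chain, so $\mathbb E[M_t\mid\Lambda_{t-1}]=M_{t-1}$. By (3), data processing and Lemma 2,

$$
\mathbb E\|M_{t-1}\|^2\le8I(\Lambda_{t-1};U)\le8I(\Lambda_{t-1};\Lambda_t)\le8\,\mathbb E\|h_t-H(0)\mathbf 1\|^2\le\tfrac12\mathbb E\|M_t\|^2 .
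$$

Therefore $\mathbb E\|M_0\|^2\le2^{-T}N^2\Delta^2$, and $\|M_0\|\le\Delta/2$ with probability at least $1-1/N$. On that event, $h_0\ge(\Delta/64)\mathbf 1$. Define

$$
y^t=\delta\mathbf 1-\tau e^{t/T}h_t,\qquad y=y^T .
$$

Then $y$ is a function of $U$, and $y_i=\delta$ whenever $\xi_i\ge\Delta$. Moreover,

$$
\mathbb P(y^0\le0)\ge1-1/N. \tag{7}
$$

**Step 2: The potential.** Put $\beta=N^{-4}$ and

$$
\Psi(x)=\mathbb P(x+g\in A)-\beta\sum_ix_i,\qquad q_i(x)=\beta-\partial_i\,\mathbb P(x+g/\sqrt2\in A).
$$

Since $A$ is decreasing, $\beta\le q_i\le\beta+\pi^{-1/2}\le1$. Splitting $g$ into two independent halves gives

$$
-\partial_i\Psi(x)=\mathbb E\,q_i(x+g/\sqrt2). \tag{8}
$$

**Step 3: The potential does not decrease.** We claim that $\mathbb E\Psi(y^t)\ge\mathbb E\Psi(y^{t-1})$. Throughout this step we condition on $\Lambda_{t-1}$, so $h_{t-1}$ is fixed.

For $v\in[0,1]$, let $y(v)=(1-v)y^{t-1}+vy^t$. We can write $y(v)=x_v-\sigma h_t$, where $x_v$ is deterministic and $\sigma=v\tau e^{t/T}\le e\tau\le1/2$. Differentiation gives

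$$
\frac{d}{dv}\mathbb E\Psi(y(v))=\tau e^{(t-1)/T}\sum_i\mathbb E\Big[\big(e^{1/T}h_{t,i}-h_{t-1,i}\big)\big(-\partial_i\Psi(y(v))\big)\Big]. \tag{9}
$$

Fix $i$ and $v$. With $g'\sim\gamma$, define

$$
\varphi(x)=\log\mathbb E\,q_i\Big(x_v-\sigma x+\sqrt{1/2-\sigma^2}\,g'\Big).
$$

The gradient of $\varphi$ is $-\sigma/\sqrt{1/2-\sigma^2}$ times the mean of a law whose density with respect to $\gamma$ is at most $1/\beta$. By the mean bound, $\varphi$ is $L$-Lipschitz with

$$
L^2\le8\sigma^2\log(1/\beta)\le240\,\tau^2\log N .
$$

Our choice of $\tau$ then gives $L^2(1+1/\kappa)\le1/T$.

Let $\Gamma=\varphi(h_t+g)$, with $g$ independent of all labels. By (8), the average of $e^\Gamma$ over $g$ is $-\partial_i\Psi(y(v))$. The $i$-th expectation in (9) is therefore

$$
e^{1/T}\,\mathbb E[h_{t,i}e^\Gamma]-h_{t-1,i}\,\mathbb Ee^\Gamma. \tag{10}
$$

Put $\zeta=(1-M_{t,i}/\Delta)_+$, so that $h_{t,i}=(\Delta/16)\zeta^{1+\kappa}$. Jensen's inequality gives $h_{t-1,i}\le(\Delta/16)(\mathbb E\zeta)^{1+\kappa}$. Hölder's inequality gives

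$$
(\mathbb E\zeta)^{1+\kappa}\le\mathbb E[\zeta^{1+\kappa}e^\Gamma]\,\big(\mathbb Ee^{-\Gamma/\kappa}\big)^\kappa .
$$

Apply (5) to $\varphi$ and to $-\varphi/\kappa$. The means of $\Gamma$ cancel, and we obtain

$$
h_{t-1,i}\,\mathbb Ee^\Gamma\le\mathbb E[h_{t,i}e^\Gamma]\,\big(\mathbb Ee^{-\Gamma/\kappa}\big)^\kappa\,\mathbb Ee^\Gamma\le e^{L^2(1+1/\kappa)}\,\mathbb E[h_{t,i}e^\Gamma].
$$

Thus (10) is nonnegative. Integrating (9) over $v$ and averaging over $\Lambda_{t-1}$ proves the claim.

**Step 4: Conclusion.** We have shown that $\mathbb E\Psi(y^T)\ge\mathbb E\Psi(y^0)$. Also,

$$
\sum_i(y^0_i-y^T_i)\le e\tau\, mN\Delta\le N^3 .
$$

Using (7) and the fact that $A$ is decreasing,

$$
\mathbb P(y+g\in A)\ge\mathbb P(y^0+g\in A)-\beta N^3\ge\gamma(A)-2/N\ge\gamma(A)-0.01 .
$$

Finally, $\sqrt T\log N\le C\ell_m$, so $\delta\ge c\Delta/\ell_m$. □

**Lemma 4** (Symmetrization). *Let $\delta\ge0$, and let $(I_u)$ be finitely many sets of coordinates. Call Borel sets $A$ and $(A'_u)$ in $\mathbb R^m$ separated if, for every $u$, no $x\in A$ and $x'\in A'_u$ agree on $I_u$. Separated sets can be replaced by separated sets with $A$ decreasing, while preserving $\gamma(A)$ and the $N(\delta\mathbf 1,I_m)$-measure of each $A'_u$.*

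*Proof.* Fix a coordinate $i$. Replace each section of $A$ in direction $i$ by the half-line $(-\infty,t)$ with the same $N(0,1)$-measure. Replace each section of $A'_u$ by the half-line $(t',\infty)$ with the same $N(\delta,1)$-measure. By Fubini's theorem, the new sets are Borel and have the same measures as before.

Suppose that points $x,x'$ of the new sets agree on $I_u$. If $i\notin I_u$, the two old sections are nonempty, which contradicts separation. If $i\in I_u$, the old sections are disjoint and $t'<x_i<t$. By the Neyman–Pearson lemma, the old section of $A$ has $N(\delta,1)$-measure at least $\Phi(t-\delta)$. The other section has measure $1-\Phi(t'-\delta)$. These measures sum to more than $1$, a contradiction.

The operation makes $A$ decreasing in coordinate $i$. It keeps nested sections nested, so it preserves monotonicity in the other coordinates. Apply it for $i=1,\dots,m$. □

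**Lemma 5** (Scores). *Let Assumptions 1 and 2 hold, put $a=4\sqrt{L_F/\lambda_F}$, and let $K$ be a sufficiently large constant. Suppose that $\theta,\theta'\in\Theta$ satisfy $\|\theta-\theta^*\|\le\epsilon$ and $\|\theta-\theta'\|\ge a\epsilon$. For $x\ge1$, with probability at least $1-e^{-x}$, the true scores $z=z(\theta,\theta')$ satisfy*

$$
\min_{S\in\mathcal S_j}\langle w_S,z\rangle\ge2\lambda_F\sqrt n\,\epsilon-C\big(G(w)+\sqrt x\,\rho(w)\big).
$$

*Proof.* Put $r=\|\theta-\theta'\|$. Since $a\ge4$,

$$
F(\theta')-F(\theta)\ge\lambda_F(3r/4)^2-L_F(r/a)^2=\lambda_Fr^2/2 .
$$

The unclipped score $\tilde z_i$ therefore has mean $\mu\in[2\lambda_F\sqrt n\,\epsilon,\,V\sqrt n]$. Bernstein's inequality gives

$$
\mathbb P(|\tilde z_i-\mu|>t)\le2\exp(-c\min\{t^2,t\sqrt n\}).
$$

For $K\ge2V$ we have $|z_i-\mu|\le\min\{|\tilde z_i-\mu|,2K\sqrt n\}$. Hence $z_i-\mathbb Ez_i$ has bounded sub-Gaussian norm. Since $n\ge\max\{1,\log m\}$, a large $K$ also gives

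$$
|\mathbb Ez_i-\mu|\le Ce^{-cKn}\le m^{-1/2}\le\rho(w).
$$

Comparing tails shows that $\mathbb E(\pm(z_i-\mathbb Ez_i)-t)_+\le\mathbb E(Cg_i-t)_+$ for all $t\ge0$. Thus $\mathbb Ez_i-z_i$ is dominated by $Cg_i$ in the convex order. By independence, $\mathbb Ez-z$ is dominated by $Cg$ in the same order. Gaussian concentration then gives, for $t>0$,

$$
\log\mathbb E\exp\Big(t\max_S\langle w_S,\mathbb Ez-z\rangle\Big)\le Ct\,G(w)+C^2t^2\rho(w)^2/2 .
$$

Chernoff's bound completes the proof. □

## C Proof of theorems

### C.1 Proof of Theorem 1

Let $B$ be the true pattern, and suppose that the true scores $z$ of a pair $(\theta,\theta')$ satisfy

$$
\min_{S\in\mathcal S_j}\langle w_S,z\rangle>0. \tag{11}
$$

The explanation $(B,z)$ shows that $\theta$ beats $\theta'$. Any explanation $(B',z')$ agrees with $z$ on $S_j(B\cup B')$, and this set belongs to $\mathcal S_j^{B'}$. Hence $\theta'$ does not beat $\theta$. Condition (11) does not involve $B$, so both conclusions hold against adaptive adversaries.

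Let $\theta_l^\circ\in\Theta_l$ be nearest to $\theta^*$, so that $\|\theta_l^\circ-\theta^*\|\le\epsilon_l$. Call level $l$ *correct* if (11) holds for every pair $(\theta_l^\circ,\theta')$ with

$$
\theta'\in\Theta_l,\qquad \|\theta'-\theta^*\|\le9a\epsilon_l,\qquad\|\theta'-\theta_l^\circ\|\ge a\epsilon_l .
$$

A volume bound on each support shows that there are at most $\binom ps(18a+1)^s\le e^{Ck}$ such pairs.

Put $r=C_1n^{-1/2}(G(w)+\sqrt{k+x}\,\rho(w))$. Let $l^*$ be the largest $l\le l_{\max}$ with $\epsilon_l\ge r$, or $0$ if there is none. By Lemma 5, a level $1\le l\le l^*$ is incorrect with probability at most

$$
\exp\big(Ck-C_2\,4^{\,l^*-l}(k+x)\big),
$$

where $C_2$ can be made large by increasing $C_1$. Thus all these levels are correct with probability at least $1-e^{-x}$.

On this event, we show by induction that $\|\widehat\theta^{\,l}-\theta^*\|\le2a\epsilon_l$ for $l\le l^*$. This is clear for $l=0$. If it holds for $l-1$, then $\theta_l^\circ$ is a candidate at level $l$, and every candidate lies within $9a\epsilon_l$ of $\theta^*$. By correctness, $\theta_l^\circ$ meets the requirement of Step 3, and no candidate at distance at least $a\epsilon_l$ from it does. Hence $\|\widehat\theta^{\,l}-\theta^*\|\le(a+1)\epsilon_l\le2a\epsilon_l$.

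The later levels move the estimate by at most $5a\sum_{l>l^*}\epsilon_l\le5a\epsilon_{l^*}$. Finally, $\epsilon_{l^*}\le\max\{2r,(nm)^{-1}\}=2r$. The error is therefore at most $14ar$. □

### C.2 Proof of Theorem 3

Put $I_u=\{i:\xi_i(u)\ge\Delta\}$. Applying (3) to the conditional law given $\xi_i\ge\Delta$ shows that $\mathbb P(\xi_i\ge\Delta)\le e^{-\Delta^2/8}$. If $\Delta>200m$, then $I_U$ is empty with probability at least $0.99$, and independent vectors suffice.

Otherwise, take $\delta$ and $y$ from Lemma 3. Let $\nu$ be the product of the law of $U$ and $N(\delta\mathbf 1,I_m)$. Consider the closed relation

$$
\mathcal R=\{(x,(u,x')):x\text{ and }x'\text{ agree on }I_u\}.
$$

Let $A,A'$ be Borel sets with $(A\times A')\cap\mathcal R=\emptyset$. Then $A$ and the sections $A'_u$ are separated. By Lemma 4, we may assume that $A$ is decreasing.

Let $g\sim\gamma$ be independent of $U$. The vectors $y(U)+g$ and $\delta\mathbf 1+g$ agree on $I_U$. Hence the events $\{y(U)+g\in A\}$ and $\{\delta\mathbf 1+g\in A'_U\}$ are disjoint. The second has probability $\nu(A')$. By Lemma 3, the first has probability at least $\gamma(A)-0.01$. Therefore $\gamma(A)+\nu(A')\le1.01$, and Strassen's theorem provides the coupling. □

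### C.3 Proof of Theorem 2

Let $\mathcal S=\mathcal S_j$ in the adaptive case. In the static case, let $\mathcal S=\mathcal S_j^B$ for a fixed $B$. Apply Lemma 1 with $\lambda=4\sqrt k\,\ell_m$. We obtain

$$
\Delta/\ell_m\ge\underline{\mathcal W}(\mathcal S)/8,\qquad |J|\,(\Delta/\ell_m)^2\le96k .
$$

Theorem 3 gives $\delta\ge c\Delta/\ell_m$ and a triple $(S,x,x')$. Here $x'$ is independent of $S$, and $x,x'$ agree on $S\setminus J$ with probability at least $0.99$. For a small absolute constant $c_1$, put

$$
r=\min\{1,\ c_1\Delta/(\ell_m\sqrt n)\}.
$$

We construct two parameters $\theta,\theta'$ and two data sets $\mathcal D,\mathcal D'$. All new randomness is independent of $(S,x,x')$.

**Nodes in $J$.** For $p\ge4s$, there are $M$ binary vectors of weight $s$ with pairwise Hamming distances greater than $s/2$ and $\log M\ge0.233\,s\log(p/s)$ [Massart, 2007, Lemma 4.10]. In particular, $\log M\ge k/8$. Scale these vectors to have norm $r$. Their pairwise distances then exceed $r/\sqrt2$.

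Draw $\theta$ uniformly among them, and generate the data of the nodes in $J$ from $\theta$. Draw $\theta'$ independently from the posterior given these data. The same data are used for $J$ in both $\mathcal D$ and $\mathcal D'$. Their joint law with $\theta'$ equals their joint law with $\theta$. For small $c_1$,

$$
I(\theta;\theta')\le n|J|r^2/2\le48c_1^2k<\tfrac18\log M .
$$

Independent copies of $\theta$ coincide with probability $1/M$. For every $M\ge2$, the relative entropy of Bernoulli$(3/4)$ with respect to Bernoulli$(1/M)$ is at least $\frac18\log M$. Data processing therefore gives $\mathbb P(\theta\ne\theta')>1/4$.

**Nodes outside $J$.** For each $i\notin J$, draw an $n\times p$ standard Gaussian design $X_i$, shared by both data sets. Put $b_i=X_i(\theta'-\theta)$. With probability at least $0.99$,

$$
\max_i\|b_i\|\le2r\big(\sqrt n+\sqrt{2\log(100m)}\big)\le\delta .
$$

The last inequality uses $n\ge\log m$ and a small $c_1$.

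When $\max_i\|b_i\|\le\delta$, draw independent vectors $\eta_i\sim N(0,I_n-b_ib_i^\top/\delta^2)$. Define the responses in $\mathcal D$ and $\mathcal D'$ by

$$
Y_i=X_i\theta+\frac{x_i}{\delta}\,b_i+\eta_i,\qquad Y_i'=X_i\theta+\frac{x'_i}{\delta}\,b_i+\eta_i .
$$

Condition on the parameters, the designs and the data in $J$. The $Y_i$ are then independent with laws $N(X_i\theta,I_n)$, and the $Y'_i$ are independent with laws $N(X_i\theta',I_n)$. When $\max_i\|b_i\|>\delta$, draw the responses independently from these same laws.

Thus $(\theta,\mathcal D)$ and $(\theta',\mathcal D')$ each follow model (2) exactly, and $(\theta',\mathcal D')$ is independent of $S$. With probability greater than $1/4-0.02=0.23$, we have $\theta\ne\theta'$ and the two data sets agree at every node of $S$.

**The attack.** Choose patterns $B,B'$ as functions of $S$ so that $S=S_j(B\cup B')$. In the static case, $B$ is the pattern already fixed. Run two copies of the protocol with the same random choices, the first on $\mathcal D$ and the second on $\mathcal D'$. Deliver messages as follows.

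- On links in $B$, both copies receive the message sent in the second copy.
- On links in $B'\setminus B$, both copies receive the message sent in the first copy.
- On all other links, each copy receives its own message.

The first copy is an execution with pattern $B$, and the second is an execution with pattern $B'$. In either one, the adversary can generate the other copy by sampling from the appropriate conditional law. In the static case, $B$ is fixed and $B'$ is independent of $(\theta',\mathcal D')$. Both adversaries are then mixtures of static adversaries.

Every link entering $S$ from outside lies in $B\cup B'$. If the data agree on $S$, induction on the rounds shows that each node of $S$ has the same view in both copies. In particular, $j$ returns the same estimate in both. When also $\theta\ne\theta'$, that estimate is farther than $r/3$ from one of the two parameters.

One of the two executions therefore has error greater than $r/3$ with probability more than $0.115$. By averaging, the same holds for some fixed parameter and some adversary of the required type. The minimax error is thus at least

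$$
r/3\ge c\min\{1,\underline{\mathcal W}(\mathcal S)/\sqrt n\}. \qquad\square
$$
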